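# Importance Weighted Label Reuse for Adaptively Chosen Learning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that actively bought labels can be reused across a sequence of learning tasks, each chosen after the solutions to the earlier ones are seen. Consider $K$ classification tasks on one distribution with a finite label set, each with at most $e^d$ hypotheses and best error at most $\eta$. A total of $\tilde O((d+\ln K)(\eta^2/\epsilon^2+1/\epsilon))$ labels gives excess error $\epsilon$ on all of them. We assume that the sample is hidden from whoever picks the tasks, and that the learner either knows the (finitely supported) unlabeled distribution or has $O(Kd/\epsilon^2)$ unlabeled examples. For $\epsilon\le\eta/256$ and $d+\ln K\ge3\ln(1/\epsilon)$, the bound is optimal among proper learners up to logarithmic factors, even if all tasks are announced in advance. The main tool is a chain of importance weights that corrects the bias caused by adaptive reuse.

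## 1 Introduction

The theory of active learning usually concerns a single problem: the hypothesis class and the loss are fixed, and then labels are bought. In practice the labels outlive the problem. A model is fitted, its shortcomings suggest another model or another loss, and the same labels are consulted again. Active learning saves little if the bill must be paid anew each time.

Beygelzimer, Dasgupta and Langford [2] used importance weights to make active learning sound for general losses. They also showed that a class of VC dimension $d$ with best error $\eta$ can require $\Omega(d\eta^2/\epsilon^2)$ labels for excess error $\epsilon$. Hanneke [7] attained this leading term for every VC class. We ask how often it must be paid. Two lines of work bear on the question.

**Problems with Existing Label Reuse.** Active learning guarantees do not pass from one task to the next.

1. An importance weighted sample is unbiased for hypotheses outside the class that steered the queries [3], but its variance on them can be large. Actively chosen samples do not reliably help a successor model, and can be worse than random ones [11, 17, 18].
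2. Even unbiasedness is lost once a hypothesis is designed in response to results from the same sample.
3. Starting afresh avoids both difficulties, but multiplies the label cost by the number $K$ of tasks.

Adaptive data analysis [6] addresses the second difficulty, with two drawbacks of its own.

1. Adaptivity carries a polynomial price. Estimating $K$ expectations fixed in advance takes $O(\ln K/\epsilon^2)$ examples. For adaptively chosen expectations, the best general bounds we know of are $\sqrt K/\epsilon^2$ and, on a finite domain $\Omega$, $\sqrt{\ln|\Omega|}\,\ln K/\epsilon^3$, up to logarithmic factors [1].
2. These methods are passive. Every example is labeled.

**Importance Weighted Label Reuse.** We show that, when unlabeled data is plentiful, neither the change of task nor its adaptive choice costs more than logarithmic factors in labels. For classification, our learner solves all $K$ tasks with

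$$\tilde O\left((d+\ln K)\left(\frac{\eta^2}{\epsilon^2}+\frac1\epsilon\right)\right)$$

labels in total, where $d$ bounds the logarithm of the size of each class. Thus $e^d$ tasks, unknown in advance and chosen by an adversary, obey the same bound as one task.

The central idea is to keep a short chain of independent samples and to reweight each so that it imitates the next. The first sample gets overfitted. Correcting it leaks information about the second, which must be corrected using the third, and so on. We prove that the number of corrections halves along the chain. The last sample therefore never triggers a correction, and it remains a valid witness for every answer.

Section 3 presents this cascade and proves that it answers adaptive queries with nearly the accuracy of nonadaptive ones. Section 4 combines it with a rule for buying labels on demand, and gives guarantees for general losses. Section 5 proves nearly matching lower and upper bounds on label complexity. Sections 6 and 7 discuss VC classes and running time.

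The results have four restrictions. The label set is finite. The person choosing the tasks sees the learner's answers but not its sample. The unlabeled distribution is known, or is represented by a pool whose size grows linearly in $K$. Finally, the running time is polynomial in the size of each class, so the algorithm is impractical for large classes.

### 1.1 Additional Prior Work

Tang and Huang [16] study active learning for several target models given in advance. Blum and Hardt [4] track the best loss among adaptively submitted models using about $\epsilon^{-3}$ examples, and Hardt [8] improves this to $\epsilon^{-5/2}$. Those leaderboard results need no extra unlabeled data.

Two lower bounds might appear to rule out our theorem. Steinke and Ullman [15] show that, on a large enough domain, $n$ examples cannot support more than $O(n^2)$ adaptive queries. Their bound counts all examples, whereas we count labels. Lyu and Talwar [12] show that the $\epsilon^{-3}$ rate is necessary for mechanisms that are accurate on their own sample as well as on the distribution. The cascade makes no such promise about the union of its samples.

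Several ingredients are borrowed. Updating a model only when it answers badly comes from private multiplicative weights [9], and the union bound over short transcripts comes from [4, 6]. Our objective function is a modification of the variational objective for likelihood ratios [13]. The query probabilities of Section 4 use the loss-weighting rule of [2], and subtracting a guessed label is the augmented estimator of [14]. Sampling noisy regions heavily and charging their mass to the total error follows an idea in [7]. The new ingredients are the chain of reweightings and the halving argument of Lemma 2.

## 2 Preliminaries

Let $D$ be a distribution on $X\times Y$, with $2\le|Y|<\infty$. Until Section 5.3, $X$ is finite and the learner knows the marginal $D_X$. Requesting a label at $x$ returns a fresh draw from $D(\cdot\mid x)$. A pool of examples with fixed hidden labels is a special case.

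A *task* is a finite class $H$ of functions $X\to Z$ together with a loss $l:Z\times Y\to[0,1]$. Write $L(h)=\mathbf E\,l(h(x),y)$ and $L^*=\min_{h\in H}L(h)$. An *analyst* submits $K$ tasks one at a time, each with $\ln|H|\le d$, where $d\ge\ln2$. The learner knows $K$ and $d$. It is proper: it answers each task with some $\hat h\in H$.

The analyst may know $D$, may be randomized, and has unlimited computing power. Each submission may depend on all previous answers. The analyst has no other access to the learner's samples, coins or label requests. The same conventions apply when the analyst submits numerical queries instead of tasks.

For $q:X\times Y\to[-1,1]$, let $\|q\|=\mathbf E_x\max_y|q(x,y)|$. If $q(x,y)=l(f(x),y)-l(h(x),y)$, then $\|q\|$ is the distance $\rho(f,h)$ of [2].

**Definition 1.** A loss is *$C$-regular*, for $C\ge1$, if for all $z,z',y,y'$,
$$|l(z,y')-l(z',y')|\le C\,\big(l(z,y)+l(z',y)\big).$$

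Such a loss satisfies $\rho(f,h)\le C(L(f)+L(h))$. Every metric loss, including multiclass 0–1 loss, is 1-regular. A loss with slope asymmetry $C$ in the sense of [2] is $C$-regular, since the left side above is then at most $C|l(z,y)-l(z',y)|$.

For a measure $\nu$ on a finite set $\Omega$, write $\nu(f)=\sum_z\nu(z)f(z)$. A *Poisson sample* $N$ with intensity $\nu$ contains a Poisson$(\nu(z))$ number of copies of each $z$, independently. We regard $N$ as a counting measure. For every real function $f$,
$$\ln\mathbf E\,e^{N(f)}=\nu(e^f-1).\tag{1}$$

Throughout, $0<\delta\le1/2$. The notation $\tilde O$ hides a fixed power of the logarithms of $|Y|$, $d$, $C$, $1/\epsilon$, $1/\gamma$ and $\ln(K/\delta)$, where $\epsilon$ and $\gamma$ are accuracy parameters. The hidden dependence on $K$ is thus doubly logarithmic.

## 3 The Reweighting Cascade

Let $\pi$ be a known probability distribution on a finite set $\Omega$, and let $R\ge2$ be known. Let $\nu$ be an unknown measure with $\nu\le R\pi$ pointwise. An analyst submits $K$ queries $g:\Omega\to[0,1]$, and we must estimate each $\nu(g)$. Given $0<\gamma\le1/2$, set

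$$m=\lceil\log_2R\rceil+2,\qquad b=\ln\frac{8Km}{\delta},\qquad \theta=\frac1{8m^2},\qquad\Gamma=\frac{8b}{\theta},\qquad\lambda=\frac{\gamma}{12m}.$$

Algorithm 1 uses independent Poisson samples $N_1,\dots,N_m$ with intensity $\nu$. Let $N_0=0$. Define
$$\varphi(t)=e^{\min(t,\,1/m)},\qquad\Phi(t)=\int_0^t\varphi(s)\,ds,$$
and, for $0\le j<m$ and $u:\Omega\to\mathbb R$,
$$G_j(u)=N_{j+1}(u)-N_j(\Phi(u))-\pi(e^u-1).$$

> **Algorithm 1** cascade$(\pi,R,K,\gamma,\delta)$
>
> Set $u_0=\dots=u_{m-1}=0$. For each query $g$:
>
> 1. Set $g_{m-1}=g$.
> 2. For $j=m-1,\dots,0$:
>    - While some $\sigma\in\{-1,1\}$ has $G_j(u_j+\sigma\lambda g_j)\ge G_j(u_j)+\Gamma$, replace $u_j$ by $u_j+\sigma\lambda g_j$. Call this a *step at level $j$*.
>    - Set $a_j=\pi(g_je^{u_j})$ and $g_{j-1}=g_j\,\varphi(u_j)$.
> 3. Return $a=a_0+\dots+a_{m-1}$.

Each $G_j$ is concave, so at most one sign qualifies. It is also bounded above, because $\Phi\ge-1$ and the samples lie in the support of $\pi$. Hence every loop terminates.

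When the loop at level $j$ ends, the derivative of $G_j$ along $g_j$ is small, meaning that
$$N_{j+1}(g_j)\approx N_j(g_j\varphi(u_j))+a_j.$$
So the importance weights $\varphi(u_j)$ make sample $j$ imitate sample $j+1$, up to a term computed from $\pi$. These relations telescope to $N_m(g)\approx a$. The samples influence the answers only through the decisions to take steps.

### 3.1 Cascade Safety

**Theorem 3.1.** *Let $A=900\,m^4b$. For every $\nu\le R\pi$ and every analyst, with probability at least $1-\delta$, all $K$ answers of Algorithm 1 satisfy*
$$|a-\nu(g)|\le\gamma\,\nu(g)+A/\gamma.$$

Apart from the powers of $m$, this is the Chernoff bound for $K$ queries fixed in advance.

For example, take $\nu=nD$, $\pi=D_X\times\mathrm{uniform}(Y)$, $R=n|Y|$ and $\gamma=\epsilon/2$, with $n$ just large enough that $n\ge4A/\epsilon^2$. Then $a/n$ is within $\epsilon$ of $\mathbf E_Dg$. So, with a known marginal, $\tilde O(\ln(K/\delta)/\epsilon^2)$ passive labels suffice to estimate the losses of $K$ adaptively chosen predictors. This already improves on the rates $\sqrt K/\epsilon^2$ and $1/\epsilon^3$.

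The proof uses two lemmas. The first says that a function chosen independently of the samples is unlikely to make $G_j$ large.

**Lemma 1.** *For every fixed $u:\Omega\to\mathbb R$, we have $\ln\mathbf E\,e^{\theta G_j(u)}\le\theta$ when $j\ge1$, and $\ln\mathbf E\,e^{\theta G_0(u)}\le\theta+R$.*

*Proof.* Let $\psi(t)=e^{\theta t}+e^{-\theta\Phi(t)}-2$. For $j\ge1$, identity (1) gives
$$\ln\mathbf E\,e^{\theta G_j(u)}=\nu(\psi(u))-\theta\pi(e^u)+\theta.$$
Since $\nu\le R\pi$, it suffices to show $\psi(t)\le\theta e^t/R$ for every $t$. Note that $m\ge3$.

(i) Suppose $t\le0$. Put $w=1-e^t\in[0,1)$, so that $\Phi(t)=-w$. The binomial series gives
$$e^{\theta t}=(1-w)^\theta\le1-\theta w-\theta(1-\theta)w^2/2.$$
Also $e^{\theta w}\le1+\theta w+\theta^2w^2$. As $\theta\le1/3$, adding these gives $\psi(t)\le0$.

(ii) Suppose $0\le t\le2m$. Then $\theta t\le1$ and $\Phi(t)^2\le e^{2/m}t^2\le2t^2$. Use $e^x\le1+x+x^2$ on $[0,1]$ and $e^{-x}\le1-x+x^2/2$ on $[0,\infty)$ to obtain
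$$\psi(t)\le-\theta\,(\Phi(t)-t)+2\theta^2t^2.$$
This is nonpositive, because
$$\Phi(t)-t\ge\int_0^t\min(s,1/m)\,ds\ge\int_0^t\frac{s}{2m^2}\,ds=2\theta t^2.$$

(iii) Suppose $t\ge2m$. By convexity and $e^m\ge2R$,
$$\psi(t)\le e^{\theta t}-1\le2\theta(e^{t/2}-1)\le2\theta e^{t-m}\le\theta e^t/R.$$

For $j=0$, the function $\psi(t)$ is replaced by $e^{\theta t}-1$. This is at most 1 when $t\le2m$, and at most $\theta e^t/R$ otherwise, by (iii). The extra contribution is at most $\nu(\Omega)\le R$. ∎

Let $T_j$ be the total number of steps taken at levels $j$ and above during the whole interaction.

**Lemma 2.** *With probability at least $1-\delta/4$, we have $T_0\le R$ and $T_{j+1}\le T_j/2$ for $0\le j\le m-2$. In particular, $T_{m-1}=0$.*

*Proof.* Fix the analyst's coins. A *$j$-record* is a finite list of triples $(k,i,\sigma)$ with $1\le k\le K$, $j\le i<m$ and $\sigma=\pm1$. There are at most $(2Km)^t$ such records of length $t$.

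The *replay* of a $j$-record is the following modified interaction with the analyst. Levels below $j$ run as usual. At a level $i\ge j$, during query $k$, we skip the test in the loop and take exactly the steps that the record lists for $(k,i)$. Two facts follow from this definition.

- A replay reads only $N_1,\dots,N_j$. For $j=0$ it reads no sample.
- The steps of the true run at levels $j$ and above form a $j$-record of length $T_j$, whose replay is the true run.

Fix $0\le j\le m-2$ and condition on $N_1,\dots,N_j$. For a fixed $j$-record of length $t$, the final functions $u_i$ of its replay are now fixed. The objectives $G_i$ with $i\ge j+1$ involve only $N_{j+1},\dots,N_m$. Those with even $i$ are mutually independent, as are those with odd $i$. By Cauchy–Schwarz and Lemma 1,
$$\mathbf E\exp\Big(\frac\theta2\sum_{i\ge j+1}G_i(u_i)\Big)\le\prod_{i\ge j+1}\big(\mathbf E\,e^{\theta G_i(u_i)}\big)^{1/2}\le e^{\theta m/2}.$$
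Markov's inequality and a union bound show that
$$\frac\theta2\sum_{i\ge j+1}G_i(u_i)\le(t+1)\,b\tag{2}$$
holds for all $j$-records of all lengths $t$, except with probability at most
$$e^{\theta m/2}\sum_{t\ge0}(2Km)^te^{-(t+1)b}\le2e^{-b}\le\frac{\delta}{4m}.$$

In the true run, $G_i(u_i)$ starts at zero, changes only at steps of level $i$, and gains at least $\Gamma$ at each of them. Since $\theta\Gamma/2=4b$, applying (2) to the true record gives
$$4T_{j+1}\le T_j+1.$$
For nonnegative integers, this implies $T_{j+1}\le T_j/2$.

To bound $T_0$, repeat the argument for $0$-records with the sum taken over all $i\ge0$. This is valid because their replays read no sample. By Lemma 1, the term $G_0$ adds $R/2$ to the right side of (2). Thus $4bT_0\le(T_0+1)b+R/2$, which gives $T_0\le R$.

We have used $m$ events, each failing with probability at most $\delta/(4m)$. On their intersection, $T_{m-1}\le R/2^{m-1}<1$. ∎

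*Proof (of Theorem 3.1).* We first show that $a$ is always close to $N_m(g)$. Since $\varphi\le e^{1/m}$, each $g_j$ takes values in $[0,3]$. When the loop at level $j$ ends, put
$$F_j=N_j(g_j\varphi(u_j))+\pi(g_je^{u_j})=N_j(g_{j-1})+a_j.$$
We have
$$\frac{d}{dt}G_j(u_j+tg_j)=N_{j+1}(g_j)-\Big[N_j\big(g_j\varphi(u_j+tg_j)\big)+\pi\big(g_je^{u_j+tg_j}\big)\Big].$$
The function $\ln\varphi$ is 1-Lipschitz, so for $|t|\le\lambda$ the bracket lies between $e^{-3\lambda}F_j$ and $e^{3\lambda}F_j$. Neither $t=\lambda$ nor $t=-\lambda$ gains $\Gamma$, and therefore
$$e^{-3\lambda}F_j-\Gamma/\lambda\;\le\; N_{j+1}(g_j)\;\le\; e^{3\lambda}F_j+\Gamma/\lambda.$$
Iterate from $j=0$ to $m-1$, using $N_0=0$, $a_j\ge0$ and $3\lambda m=\gamma/4$. The result is
$$e^{-\gamma/4}N_m(g)-\frac{m\Gamma}{\lambda}\;\le\; a\;\le\; e^{\gamma/4}\Big(N_m(g)+\frac{m\Gamma}{\lambda}\Big),\qquad\frac{m\Gamma}{\lambda}=\frac{768\,m^4b}{\gamma}.\tag{3}$$

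Next we show that $N_m(g)$ is close to $\nu(g)$. For fixed $g$ and $0<t\le1$, identity (1) gives $\ln\mathbf E\,e^{\pm t(N_m(g)-\nu(g))}\le t^2\nu(g)$. Taking $t=\gamma/4$, we find that with probability at least $1-2e^{-b}$,
$$|N_m(g)-\nu(g)|\le\frac\gamma4\,\nu(g)+\frac{4b}\gamma.\tag{4}$$
The replay of the empty $(m-1)$-record does not read $N_m$. Hence (4) holds for all $K$ queries of that replay, except with probability at most $2Ke^{-b}\le\delta/4$. By Lemma 2, that replay is the true run, except with probability at most $\delta/4$.

On these events, (3) and (4) give
$$(1-\gamma/4)^2\,\nu(g)-A/\gamma\;\le\; a\;\le\; e^{\gamma/2}\,\nu(g)+A/\gamma,$$
which implies the theorem. ∎

## 4 Importance-Weighted Label Reuse

We now make the sampling active. The queries are functions $q:X\times Y\to[-1,1]$, and the accuracy parameters are $\epsilon,\gamma\in(0,1/2]$.

The learner starts with any predictor $h_0:X\to Y$. Its error $\beta=\mathbf P[h_0(x)\ne y]$ need not be known. It affects the number of labels but not the accuracy. Since $\mathbf E\,q(x,h_0(x))$ can be computed without labels, only the mistakes of $h_0$ need to be sampled. The plan is to sample more densely wherever a query reveals that these mistakes are frequent.

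Attach to $x$ an independent coin $\omega$, uniform on $\{1/M,2/M,\dots,1\}$ with $M=\lceil1/\epsilon\rceil$. Let $W$ be the set of pairs $w=(x,\omega)$, and let $P$ be their known distribution. On $\Omega=W\times Y$, define the *mistake measure*
$$\xi(w,y)=P(w)\,D(y\mid x)\,\mathbf 1(y\ne h_0(x)).$$
Its total mass is $\beta$. For $E\subseteq W$, write $\xi(E)=\xi(E\times Y)$, which is at most $P(E)$.

We use strata $i=0,\dots,J$, with
$$J=\lceil\log_2(2/\gamma)\rceil,\qquad\alpha=\frac{\epsilon}{16(J+1)},\qquad\gamma_i=2^{-i-1},\qquad\tau_i=\frac{\gamma}{4\gamma_i},\qquad n_i=\frac{A}{\alpha\gamma_i}.$$
Stratum $i$ runs its own independent cascade for $\nu=n_i\xi$. That cascade has reference distribution $\pi=P\times\mathrm{uniform}(Y)$, query limit $3K$, accuracy parameter $\gamma_i$ and failure probability $\delta/(2J+2)$. All strata share one value of $R$, and $A$ is the corresponding constant of Theorem 3.1.

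The condition $\nu\le R\pi$ holds if $R\ge n_J|Y|$. To arrange this, let
$$\Lambda=\ln\frac{|Y|\ln(2K/\delta)}{\epsilon\gamma}$$
and take $R=e^{c\Lambda}$. Then $n_J|Y|=O(c^5\Lambda^6e^\Lambda)$, which is at most $R$ for a large enough absolute constant $c$. With this choice $m$ and $J$ are $O(\Lambda)$, and $b=O(\ln(K\Lambda/\delta))$.

Labels are bought on demand. Stratum $i$ draws $m$ unlabeled Poisson samples from $W$, each with intensity $n_iP$. Think of their labels as already drawn but hidden. The points whose labels differ from $h_0$ form the required samples with intensity $n_i\xi$. To process a query $g$, Algorithm 1 needs only the differences $G_j(u_j\pm\lambda g_j)-G_j(u_j)$, and these involve only points where $g\ne0$. So, before answering a query supported on $E\times Y$, the stratum requests the missing labels of its points in $E$, and no others.

Write $\hat\xi_i(g)$ for the answer of cascade $i$ divided by $n_i$.

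> **Algorithm 2** reuse$(h_0,K,\epsilon,\gamma,\delta)$
>
> Set $s(w)=0$ for every $w\in W$. For each query $q$:
>
> 1. Let $p(x)$ be $\max_y|q(x,y)|$, rounded up to a multiple of $1/M$. Let $E=\{(x,\omega):\omega\le p(x)\}$.
> 2. Let $r(w,y)=\dfrac{q(x,y)-q(x,h_0(x))}{2p(x)}$ for $w\in E$, and $r=0$ elsewhere. Let $r^+$ and $r^-$ be its positive and negative parts.
> 3. For $i=0,\dots,J$, let $E_i=\{w\in E:s(w)=i\}$.
>    - If $i<J$ and $\hat\xi_i(\mathbf 1_{E_i})>\tau_iP(E_i)+\alpha$, *promote* $E_i$: set $s=i+1$ on $E_i$, and set $v_i=0$.
>    - Otherwise set $v_i=\hat\xi_i(r^+\mathbf 1_{E_i})-\hat\xi_i(r^-\mathbf 1_{E_i})$.
> 4. Return $\hat q=\mathbf E_x\,q(x,h_0(x))+2\sum_iv_i$.

Promoted points join $E_{i+1}$ during the same query. The sets $E_i$ that are not promoted therefore partition $E$.

### 4.1 A generalization bound

**Theorem 4.1.** *For every $D$ on a finite $X\times Y$ with known marginal, every $h_0$ and every analyst, with probability at least $1-\delta/2$, all $K$ answers of Algorithm 2 satisfy*
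$$|\hat q-\mathbf E_D\,q|\le\epsilon+\gamma\|q\|.$$

*Proof.* Fix a stratum $i$. The analyst and the rest of Algorithm 2 together form an analyst for cascade $i$, with the samples of the other strata as coins. They ask at most $3K$ queries, all with values in $[0,1]$. By Theorem 3.1 and a union bound over strata, with probability at least $1-\delta/2$, every call satisfies
$$|\hat\xi_i(g)-\xi(g)|\le\gamma_i\,\xi(g)+\alpha.\tag{5}$$
Assume this event.

If $E_i$ is not promoted, then
$$\xi(E_i)\le2\tau_iP(E_i)+4\alpha.$$
For $i<J$ this follows from (5) and $\gamma_i\le1/2$. For $i=J$ it follows from $\tau_J\ge1$. Since $r^++r^-\le1$, two more uses of (5) give
$$|v_i-\xi(r\mathbf 1_{E_i})|\le\gamma_i\,\xi(E_i)+2\alpha\le\frac\gamma2P(E_i)+4\alpha.$$

Given $x$, the event $\omega\le p(x)$ has probability exactly $p(x)$. Also $r$ vanishes when $y=h_0(x)$. Hence $\mathbf E_Dq=\mathbf E_xq(x,h_0(x))+2\xi(r)$. Summing over the unpromoted sets,
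$$|\hat q-\mathbf E_Dq|\le\gamma P(E)+8(J+1)\alpha\le\gamma(\|q\|+\epsilon)+\epsilon/2\le\gamma\|q\|+\epsilon.\qquad∎$$

### 4.2 From queries to learning tasks

Given $\epsilon,\gamma\in(0,1]$ and $C\ge1$, run one copy of Algorithm 2 with query limit $\lceil Ke^{2d}\rceil$ and accuracy parameters $\epsilon'=\epsilon/4$ and $\gamma'=\gamma/(8C)$. When a task $(H,l)$ arrives, query the loss difference of every pair $f,h\in H$. This gives estimates $\hat\Delta(f,h)$ of $L(f)-L(h)$. Return
$$\hat h=\arg\min_{f\in H}\;\max_{h\in H}\;\big[\hat\Delta(f,h)-\gamma'\rho(f,h)\big].$$

**Corollary 1.** *In the setting of Theorem 4.1, with probability at least $1-\delta/2$, the following holds for all $K$ tasks. If the loss is $C$-regular, then $L(\hat h)\le(1+\gamma)L^*+\epsilon$. For any loss with values in $[0,1]$, we have $L(\hat h)\le L^*+\epsilon+\gamma$.*

*Proof.* Assume the event of Theorem 4.1, and let $h^*$ be optimal in $H$. For $f=h^*$, the maximum above is at most $\epsilon'$. The same is then true for $f=\hat h$, so
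$$L(\hat h)-L^*\le2\epsilon'+2\gamma'\rho(\hat h,h^*).$$
The second claim follows from $\rho\le1$. For the first, substitute $\rho(\hat h,h^*)\le C\,(2L^*+(L(\hat h)-L^*))$ and use $2\gamma'C\le1/2$. This gives $L(\hat h)-L^*\le4\epsilon'+8\gamma'CL^*=\epsilon+\gamma L^*$. ∎

## 5 Label complexity

We first bound from below the cost of $K$ tasks that are known in advance. We then show that Algorithm 2 nearly matches this cost when they are chosen adaptively.

### 5.1 A lower bound on label complexity

The two constructions below are standard. The first is from [2], which builds on [10], and the second is a product of search problems of the kind in [5]. We include the argument to obtain the dependence on $K$.

**Theorem 5.1.** *Let $0<\epsilon\le\eta/256$, $\eta\le1$ and $d+\ln K\ge3\ln(1/\epsilon)$. Suppose a proper learner is given the marginal and $K$ binary classification tasks in advance, each with $\ln|H|\le d$ and $L^*\le\eta$. Suppose that on every such instance, with probability at least $3/4$, it uses at most $n$ labels and has excess error at most $\epsilon$ on every task. Then*
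$$n=\Omega\left((d+\ln K)\left(\frac{\eta^2}{\epsilon^2}+\frac1{\epsilon\ln(1/\epsilon)}\right)\right).$$

*Proof.* Stop the learner if it tries to exceed $n$ labels. Put $d'=\max(d,\frac12\ln K)\ge(d+\ln K)/3$, and let $H$ be a class with $\ln|H|\le d'$ whose members all have error at most $\eta$.

We claim that the learner can find a $2\epsilon$-optimal member of $H$ with probability at least $3/4$. If $d'=d$, submit $H$ itself. Otherwise submit every pair from $H$, and choose a hypothesis that wins the most pairs. It is optimal, or beats an optimal hypothesis $h^*$, or beats a hypothesis that beats $h^*$, since otherwise $h^*$ would have more wins. This proves the claim. We apply it to two classes.

(i) Take $v=\lfloor d'/\ln2\rfloor$ points of mass $\eta/v$ each, and one point of mass $1-\eta$ whose label is always $+1$. The $i$th light point has label $+1$ with probability $1/2+\kappa\sigma_i$, where $\kappa=16\epsilon/\eta$ and the signs $\sigma_i$ are uniformly random. Let $H$ contain the $2^v$ labelings that are $+1$ on the heavy point. All have error at most $\eta$.

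A $2\epsilon$-optimal hypothesis gets at most $v/16$ signs wrong. So the learner's expected fraction of wrong signs is at most $1/16+1/4=5/16$.

Flipping $\sigma_i$ changes the law of the transcript by a KL divergence of at most $16\kappa^2$ times the expected number of requests at point $i$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $i$ and $\sigma$, is at most $\sqrt{8\kappa^2n/v}$. If $n\le v/(128\kappa^2)$, this is at most $1/4$, and the expected fraction of wrong signs is at least $3/8$. Hence $n=\Omega(d'\eta^2/\epsilon^2)$.

(ii) Take $v=\lfloor d'/\ln(1/\epsilon)\rfloor\ge1$ blocks of $S=\lfloor1/(2\epsilon)\rfloor\ge128$ points each, under the uniform distribution. Let $H$ contain the $S^v$ labelings with exactly one positive point per block. The true labeling is a random member of $H$. All errors are at most $2/S\le\eta$, and a $2\epsilon$-optimal hypothesis locates at least $v/2$ of the positive points.

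Count the learner's $v$ final guesses as further requests, and suppose $n\le Sv/128$. At most $8(n+v)/S\le v/8$ blocks receive more than $S/8$ requests. In any block, the first $S/8$ requests find the positive point with probability at most $1/8$. So at most $v/4$ positive points are located on average, and the learner succeeds with probability at most $1/2$. Hence $n=\Omega(d'/(\epsilon\ln(1/\epsilon)))$. ∎

### 5.2 An upper bound on label complexity

**Theorem 5.2.** *In the setting of Theorem 4.1, with probability at least $1-\delta$, its conclusion holds and the total number of labels requested by Algorithm 2 is*
$$O\left(\Lambda^7\,\ln\frac{K\Lambda}{\delta}\,\left(\frac1\epsilon+\frac{\beta}{\gamma\epsilon}\right)\right).$$

*Proof.* Let $V_i$ be the set of $w$ whose final value of $s(w)$ is at least $i$. Stratum $i$ requests labels only in $V_i$.

Assume (5). If $E_i$ is promoted, then $(1+\gamma_i)\,\xi(E_i)>\tau_iP(E_i)$, so $P(E_i)\le2\xi(E_i)/\tau_i$. A point leaves stratum $i$ at most once. Thus the sets promoted from stratum $i$, over all queries, are disjoint, and their union is $V_{i+1}$. Since $\xi$ has total mass $\beta$, we get $P(V_{i+1})\le2\beta/\tau_i$. Consequently
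$$n_0P(V_0)=\frac{2A}\alpha,\qquad n_iP(V_i)\le\frac{16A\beta}{\alpha\gamma}\quad(i\ge1).\tag{6}$$

The sets $V_i$ depend on the samples, so (6) does not directly count the labels. We split the sample points in two.

First consider points whose labels differ from $h_0$. Their total number over all strata, whether requested or not, is Poisson with mean
$$m\beta\sum_in_i\le2m\beta n_J\le\frac{16mA\beta}{\alpha\gamma}.$$

Now consider points whose labels agree with $h_0$. These form Poisson samples independent of the first kind. All answers, all sets $V_i$ and the event (5) are determined by the first kind and the analyst's coins. Conditionally on those, the number of agreeing points of stratum $i$ in $V_i$, summed over $i$, is Poisson with mean at most $m\sum_in_iP(V_i)$. On the event (5), this mean is bounded by (6).

A Poisson variable of mean $\mu$ exceeds $2\mu+\ln(4/\delta)$ with probability at most $\delta/4$. Applying this to both kinds of points, with probability at least $1-\delta$ the event (5) holds and the number of labels is
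$$O\left(\frac{mA}{\alpha}\left(1+\frac{J\beta}{\gamma}\right)\right).$$
Substituting $A=900m^4b$ and $\alpha=\epsilon/(16(J+1))$ gives the bound. ∎

**Corollary 2.** *With probability at least $1-\delta$, the learner of Section 4.2 meets the guarantees of Corollary 1 using a total of*
$$\tilde O\left(\Big(d+\ln\frac K\delta\Big)\Big(\frac1\epsilon+\frac{C\beta}{\gamma\epsilon}\Big)\right)$$
*labels.*

*Proof.* Apply Theorem 5.2 with $\lceil Ke^{2d}\rceil$ queries and parameters $\epsilon'$ and $\gamma'$. ∎

Suppose the losses are $C$-regular, every task has $L^*\le\eta$, and $\epsilon\le\eta$. Then $\gamma=\epsilon/\eta$ gives excess loss $2\epsilon$, and the last factor becomes $1/\epsilon+C\beta\eta/\epsilon^2$. For arbitrary bounded losses, taking $C=1$ and $\gamma=\epsilon$ gives $1/\epsilon+\beta/\epsilon^2$. In both cases the loss may change from task to task.

### 5.3 Learning from an unlabeled pool

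For classification, we now dispense with the known marginal, the finiteness of $X$, and the initial predictor.

**Theorem 5.3.** *Let $D$ be any distribution on $X\times Y$ with $Y$ finite, and let $0<\epsilon\le\eta\le1$ be given. Suppose the analyst adaptively submits $K$ tasks under 0–1 loss, each with $\ln|H|\le d$ and $L^*\le\eta$. There is a learner that draws $O((Kd+\ln(1/\delta))/\epsilon^2)$ unlabeled examples, hidden from the analyst, and has the following guarantee. With probability at least $1-\delta$, it has excess error at most $\epsilon$ on every task and requests a total of*
$$\tilde O\left(\Big(d+\ln\frac K\delta\Big)\Big(\frac{\eta^2}{\epsilon^2}+\frac1\epsilon\Big)\right)$$
*labels.*

*Proof.* Fix the analyst's coins. Each task is determined by the earlier answers, and each answer has at most $e^d$ possible values. So at most $Ke^{dK}$ hypotheses appear in all possible interactions together. Draw a pool of $\lceil8\epsilon^{-2}\ln(6Ke^{dK}/\delta)\rceil$ examples with hidden labels. By Hoeffding's inequality, with probability at least $1-\delta/3$, each of these hypotheses has pool error within $\epsilon/4$ of its true error. Condition on such a pool. Every task then has best pool error at most $2\eta$.

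When the first class arrives, request the labels of $O((d+\ln(1/\delta))/\eta)$ random pool points, and let $h_0$ minimize the error on them within that class. By multiplicative Chernoff bounds, the following holds with probability at least $1-\delta/3$: the best hypothesis on the pool has sample error at most $4\eta$, and every hypothesis with pool error above $10\eta$ has sample error above $5\eta$. In that case $h_0$ has pool error $\beta\le10\eta$.

The uniform distribution on the indices of the pool is finite and has a known marginal. Apply Corollary 2 to it with $C=1$, additive accuracy $\epsilon/4$, $\gamma=\epsilon/(8\eta)$ and failure probability $\delta/3$. Every answer has excess pool error at most $\epsilon/2$, and hence excess true error at most $\epsilon$. The label bound follows from $\beta\le10\eta$ and $1/\eta\le1/\epsilon$. ∎

A learner that knows the marginal can simulate a pool, so Theorem 5.1 applies in this setting too. Within its range of parameters, and for constant $\delta$, the two theorems determine the label complexity of proper learning of $K$ binary classification tasks up to logarithmic factors. The answer is the same whether the tasks are announced in advance or chosen adaptively.

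## 6 Label Reuse for Infinite Classes

Finite classes can be replaced by VC classes, under the usual measurability conditions.

**Corollary 3.** *For binary labels, Theorem 5.3 remains true if $\ln|H|\le d$ is replaced by the assumption that each class has VC dimension at most $d$. The number of unlabeled examples becomes $\tilde O(K(d+\ln(K/\delta))/\epsilon^2)$.*

*Proof.* When a class arrives, draw $n'=O((d\ln(2/\epsilon)+\ln(K/\delta))/\epsilon)$ fresh unlabeled points, and keep one hypothesis for each labeling that the class induces on them. Apply the $\epsilon$-net theorem to the disagreement sets of pairs of hypotheses. With probability at least $1-\delta/K$, every member of the class is within distance $\epsilon$ of its representative. By Sauer's lemma, there are at most $(n'+1)^d$ representatives.

Treat the fresh points as coins of the analyst, and apply Theorem 5.3 to the reduced classes, with $\min(\eta+\epsilon,1)$ in place of $\eta$. Its proof uses the bound on $L^*$ only for the tasks that actually occur, so failures of the nets add at most $\delta$ to the failure probability. The excess error is at most $2\epsilon$, and the factor $\ln(n'+1)$ is absorbed by $\tilde O$. Rescale $\epsilon$ and $\delta$. ∎

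## 7 Implementation

On the event of Lemma 2, each cascade takes at most $R$ steps over its entire life, and each step is a computation over the finite set $\Omega$. With high probability, Algorithm 2 therefore uses a number of arithmetic operations polynomial in $|X|$, $|Y|$, $K$, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$. Comparing explicitly given models is efficient in this sense.

A learning task uses $|H|^2$ queries. We do not know whether an empirical risk minimization oracle can replace this enumeration. The constants and powers of $\Lambda$ have not been optimized, and we make no claim about performance at realistic sample sizes. Finally, the $1/\epsilon$ term is needed in the worst case, up to a logarithm, but the algorithm pays it on every instance. It remains open whether adaptive reuse can also retain the larger savings available when the disagreement coefficient is small.
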